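# Margin-Distribution-Preserving Partitions in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer training of the *Optimal margin Distribution Machine* (ODM) needs parts that resemble the whole data set. We give a randomized algorithm that divides $M$ instances into equal parts of size $m$ so that, on **every part**, the **entire margin distribution** of **every classifier** is preserved up to error $\varepsilon$. It suffices that $m\gtrsim D\varepsilon^{-2}\ln^2(1/\varepsilon)$, where $D$ is at most linear in the regularization parameter. This size is optimal up to the factor $\ln^2(1/\varepsilon)$. It does not depend on the feature dimension, the number of parts, or the number of classes. For any fixed $\eta>0$, the running time is $M^{1+\eta}\operatorname{poly}(m)$. The algorithm is stratified sampling followed by local repairs, and the repairs are provably necessary. Its core is a polynomial-time Kadison–Singer theorem for margin distributions, which we prove from the Lovász local lemma without using any existing solution of the Kadison–Singer problem.

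## 1 Introduction

ODM [Zhang and Zhou, 2019] selects a classifier through the distribution of its margins. To train it at scale, Wang et al. [2023] proposed SODM, which partitions the data by stratified sampling, solves an ODM on each part, and merges the solutions. Their design principle is that each part should retain the distribution of the data. Their bound for the local problems, however, contains terms that do not vanish as the parts grow. This leaves open how small a distribution-preserving part can be, and whether a partition into such parts can be found before training. The partition has to serve all classifiers at once, and no instance may be discarded or reweighted.

Three lines of work bear on this question. The first is random sampling. A linear-size sample preserves all one-dimensional marginals under moment assumptions [Bartl and Mendelson, 2022]. Without such assumptions, an extra logarithm of the dimension is necessary [Boedihardjo, 2024]. Alishahi et al. [2026] determine dimension-free sample sizes for fixed Lipschitz losses up to polylogarithmic factors. These results concern a single sample.

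The second line is the Kadison–Singer theorem of Marcus, Spielman and Srivastava [2015], which now has polynomial-time algorithms [Ezeunala and Jiang, 2026; Jadbabaie et al., 2026]. It gives partitions into parts of linear size, but it controls only quadratic statistics. The ODM loss is asymmetric and has an insensitive zone, so it is not such a statistic.

The third and closest line is nonlinear discretization. For tight frames, Dai and Kosov [2026] prove the existence of a paired halving that preserves $\sum_i|\langle w,z_i\rangle|^p$ for all $w$ and all $p\in[p_0,2]$. They use integer approximation, rounding of odd coefficients, comparison of successive accuracies, and the local lemma. Our proof has the same outline. Their locality comes from a bounded-degree matrix approximation deduced from a selector form of the Kadison–Singer theorem. Ours comes from an elementary count of edge-connected sets, which also lets us list the relevant bad events efficiently. Their relative bounds for $p<2$ are not implied by our results.

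This paper makes three contributions.

1. We compute, in almost linear time, partitions that preserve all margin distributions with nearly optimal part size. The guarantee covers multi-class margins with no dependence on the number of classes.
2. We show that a single such partition makes every local ODM close to the global one, simultaneously over the hyperparameters.
3. We obtain a Kadison–Singer theorem for arbitrary frames from the local lemma, extending the method that Bilu and Linial [2006] used for bounded-degree graphs.

Section 2 fixes notation, Section 3 presents the method and its guarantees, and Section 4 gives lower bounds. Complete proofs are in Appendix A.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The letter $C$ denotes an absolute constant that may change between occurrences. Running times count real arithmetic, elementary functions, random draws and kernel evaluations at unit cost.

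### 2.1 Margin Distributions

The data are features $\phi_1,\dots,\phi_M$ in a Hilbert space, with labels $y_i\in[B]$ and $B\ge2$. A classifier $W=(w_0,w_1,\dots,w_B)$ has margins

$$\gamma_i(W)=\langle w_0,\phi_i\rangle+\langle w_{y_i},\phi_i\rangle-\max_{l\in[B]\setminus\{y_i\}}\langle w_l,\phi_i\rangle. \tag{1}$$

Taking $w_0=0$ gives the usual multi-class margin. The *binary setting* has $W=(w,0,\dots,0)$, with the sign of the label absorbed into $\phi_i$.

Fix $\Lambda>0$. For a center $b\in\mathbb R$, put

$$Q(w,b)=\frac1M\sum_i(\langle w,\phi_i\rangle-b)^2+\frac{\|w\|^2}{\Lambda},\qquad V(W,b)=Q(w_0,b)+\sum_{l\in[B]}Q(w_l,0).$$

In the binary setting, with $b$ equal to the margin mean, $V$ is the margin variance plus $\|w\|^2/\Lambda$.

Let $D$ be any number such that $(\langle w,\phi_i\rangle-b)^2\le D\,Q(w,b)$ for all $i,w,b$. If $\|\phi_i\|\le r$ for all $i$, one can take

$$D=1+4\Lambda r^2.$$

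Indeed, $|\langle w,\phi_i\rangle-b|\le|\langle w,\bar\phi\rangle-b|+2r\|w\|$ for the mean feature $\bar\phi$, and Cauchy–Schwarz applies.

We compare distributions through the class $\mathcal F$ of locally Lipschitz functions with $f(0)=0$ and $|f'(t)|\le2|t|$ almost everywhere.

### 2.2 Optimal Margin Distribution Machine

Let $\lambda>0$, $0\le\theta<1$, $0<\upsilon\le1$, and $\lambda'=\lambda/(1-\theta)^2$. Binary ODM minimizes

$$p(w)=\frac12\|w\|^2+\frac{\lambda'}{2M}\sum_if_{\theta,\upsilon}(\langle w,\phi_i\rangle-1),\qquad f_{\theta,\upsilon}(t)=(-t-\theta)_+^2+\upsilon(t-\theta)_+^2.$$

Note that $f_{\theta,\upsilon}\in\mathcal F$. The dual problem minimizes, over $\alpha=(\zeta,\beta)\in\mathbb R_+^{2M}$,

$$d(\alpha)=\frac12\Big\|\sum_i(\zeta_i-\beta_i)\phi_i\Big\|^2+\frac{M}{2\lambda'}\Big(\|\zeta\|^2+\frac{\|\beta\|^2}{\upsilon}\Big)+(\theta-1)\mathbf 1^\top\zeta+(\theta+1)\mathbf 1^\top\beta,$$

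and $\min d=-\min p$. The local objectives $p_k$ and $d_k$ are defined in the same way on the $k$-th part, with $m$ in place of $M$.

## 3 Proposed Method

Let $K=M/m$ be a power of two. The input includes arbitrary strata whose sizes are divisible by $K$. These may be the landmark strata of SODM, or a single stratum.

> **Algorithm 1: Stratified partition with repairs**
>
> **Input:** the data, the strata, $K$, $\Lambda$, $D$, and a constant $A_0\ge1$.
>
> Start from $I=[M]$. Whenever a current set $I$ has size $n>m$:
> 1. Pair the elements of $I$ arbitrarily within each stratum.
> 2. Run Algorithm 2 with $\delta=2D/n$, $A=A_0\sqrt{n/m}$ and $\rho=M^{-2}$, on the Gram matrix
> $$\Gamma=\tfrac1n\mathbf 1\mathbf 1^\top+\Psi\big(\Psi+\tfrac n\Lambda\mathrm{Id}\big)^{-1}. \tag{2}$$
> Here $\Psi$ is the centered Gram matrix of $(\phi_i)_{i\in I}$. Compute $\Gamma$ only if it is needed, and omit the repairs if its diagonal exceeds $\delta$.
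> 3. Replace $I$ by its two sign classes.

Every output part receives exactly its share of every stratum.

### 3.1 Approximation Guarantee

**Theorem 1.** *For every $\eta\in(0,1]$ there are constants $A_0$ and $C_\eta$ with the following property. Let $\varepsilon\in(0,1/2]$ and*

$$m\ge C_\eta\,D\,\varepsilon^{-2}\ln^2(1/\varepsilon).$$

*Algorithm 1 runs in expected time at most $C_\eta M^{1+\eta}m^C$. With probability at least $1-1/M$, its parts $\mathcal D_1,\dots,\mathcal D_K$ satisfy*

$$\bigg|\frac1m\sum_{i\in\mathcal D_k}f(\gamma_i(W)-b)-\frac1M\sum_{i\in[M]}f(\gamma_i(W)-b)\bigg|\le\varepsilon V(W,b) \tag{3}$$

*simultaneously for all $k\in[K]$, all classifiers $W$, all $b\in\mathbb R$ and all $f\in\mathcal F$.*

*Proof sketch.* The matrix (2) is the Gram matrix of a frame of short vectors, so Theorem 2 below bounds the error of each halving. These errors decay geometrically toward the root. Only sets of size $O(m\ln^2M)$ need repairs, which gives the running time. See Appendix A.2. ∎

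Let $F_k$ and $F$ be the local and global distribution functions of the margins of $W$. Integration by parts shows that (3) is equivalent to

$$2\int|t-b|\,|F_k(t)-F(t)|\,dt\le\varepsilon V(W,b).$$

Applying $(s-t)^2\le2\big|s|s|-t|t|\big|$ to the monotone coupling, centered at $b$, shows that the squared 2-Wasserstein distance is at most $2\varepsilon V(W,b)$. By averaging, (3) also holds for every union of parts, and hence at every merging stage of SODM.

**Corollary 1.** *Suppose (3) holds in the binary setting. Take any hyperparameters with $\lambda'\le\Lambda$ and $\varepsilon':=2\varepsilon/\upsilon\le1/2$. Put $p_0=\upsilon\lambda'\theta^2/2$ and $\bar p=\min p+p_0$. Then*

$$|p_k(w)-p(w)|\le\varepsilon'\,(p(w)+p_0)\quad\text{for all }k\in[K]\text{ and all }w. \tag{4}$$

*If $(w_k,\alpha_k)$ are the local solutions and $w^\star$ is the global solution, then*

$$|\min d_k-\min d|\le\varepsilon'\bar p,\qquad\|w_k-w^\star\|^2\le8\varepsilon'\bar p,\qquad d\big(\tfrac1K[\alpha_1;\dots;\alpha_K]\big)-\min d\le\varepsilon'\bar p.$$

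The concatenated dual solution is therefore a provably good initial point once it is divided by $K$. The same partition can be reused throughout a hyperparameter search.

### 3.2 Partition Strategy

The following halving theorem is the core of the paper.

**Theorem 2.** *Let $0<\delta\le1/4$, $A\ge1$ and $0<\rho\le1/2$. Let $z_1,\dots,z_n$ be labeled vectors satisfying*

$$\sum_i\langle w,z_i\rangle^2\le\|w\|^2\ \text{ for all }w,\qquad\|z_i\|^2\le\delta,$$

*and let $[n]$ be divided into pairs. Define $\gamma_i(W)$ by (1), with $z_i$ in place of $\phi_i$. Given the labels and the Gram matrix $\Gamma$, Algorithm 2 returns signs $\sigma_i$ that are opposite on every pair, in expected time $(n\rho^{-1/A}\ln(2/\rho))^C$. With probability at least $1-\rho$,*

$$\Big|\sum_i\sigma_if(\gamma_i(W))\Big|\le C\sqrt{A\delta}\,\ln(1/\delta)\sum_{l=0}^B\|w_l\|^2\quad\text{for all }W\text{ and all }f\in\mathcal F. \tag{5}$$

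*If $A\ge\ln(2n/\rho)$, the algorithm takes $O(n)$ time and does not read $\Gamma$.*

The case $f(t)=t^2$ and $W=(w,0,\dots,0)$ is Weaver's form of the Kadison–Singer problem, with a bound within a factor $\ln(1/\delta)$ of the optimal one.

The algorithm uses a family of *tests*, defined in Appendix A.3. A test $T$ has a length $\ell(T)>1$. It sorts some instances into disjoint bins according to their approximate margins, and it **fails** if

$$\chi^2(T):=\sum_{\text{nonempty bins }Z}\frac{(\sum_{i\in Z}\sigma_i)^2}{|Z|}>360A\,\ell(T). \tag{6}$$

> **Algorithm 2: Halving by local resampling**
>
> 1. Give each pair the signs $(+,-)$ or $(-,+)$, independently and uniformly.
> 2. Put $\ell_*=\ln(2n/\rho)/A$. If $\ell_*\le1$, return the signs.
> 3. List the tests of length at most $\ell_*$.
> 4. While a listed test fails, resample the pairs that meet its support.
> 5. Return the signs.

*Proof sketch.* At each scale, a perceptron procedure approximates the scores by a short integer combination of instances. Naming these instances one by one would cost $\ln n$ each. We instead group them into edge-connected sets of a graph built from the squared Gram entries. Only exponentially many such sets of a given size contain a given instance. Every classifier then decomposes into tests whose description costs do not involve $n$. The local lemma lets all tests pass, and chaining over the scales gives (5). Long tests pass with high probability without being checked. ∎

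## 4 Lower Bounds

**Theorem 3.** *The following statements hold in the binary setting.*

**(a)** *Let $\Lambda\ge1$, $K\ge2$ and $\varepsilon<1/3$. For orthonormal features, every partition satisfying (3) has $m\ge\Lambda/(25\varepsilon^2)$.*

**(b)** *Let $\Lambda$ be a positive integer, and let the data contain every point of $\Lambda^{-1/2}\{\pm1\}^\Lambda$ equally often. Suppose $m\le e^{\Lambda/32}$ and $K\ge8$. For every choice of strata, stratified sampling without repairs violates (3) for all $\varepsilon<1/3$, with probability at least $1-\exp(-K8^{-m-1})$.*

**(c)** *The term $p_0$ cannot be removed from (4). For all constants $C_1,C_2$, there are data and hyperparameters with $K=2$, $\lambda'=\Lambda$ and $m\ge C_1D$ such that every partition has $p(w)\ge C_2p_k(w)$ for some $k$ and $w$.*

In (a) and (b) we may take $D\le5\Lambda$. Thus the part size in Theorem 1 is optimal up to $\ln^2(1/\varepsilon)$. Without repairs, a guarantee valid for arbitrarily many parts would require a part size exponential in $D$.

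## 5 Conclusion

Distribution-preserving partitions exist with nearly optimal part size, for every bounded kernel and any number of classes. They can be computed in time almost linear in the number of instances. The result is theoretical: the constants and the polynomial dependence on $m$ are large, and the algorithm does not certify its output. Removing the factor $\ln^2(1/\varepsilon)$ and finding a practical family of tests remain open.

## A Theoretical Proof

### A.1 Preliminaries

We use the following form of the algorithmic local lemma.

**Fact** [Moser and Tardos, 2010; Haeupler et al., 2011]. *Let $\mathcal A$ be a finite family of events, each determined by a specified set of independent variables. Write $E'\sim E$ if $E'\in\mathcal A\setminus\{E\}$ shares a variable with $E$. Suppose that numbers $x_E\in(0,1)$ satisfy*

$$\Pr(E)\le x_E\prod_{E'\sim E}(1-x_{E'})\quad\text{for all }E\in\mathcal A.$$

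*Then repeatedly resampling the variables of an occurring event stops after at most $\sum_Ex_E/(1-x_E)$ steps in expectation. Any event $E\notin\mathcal A$ holds at termination with probability at most $\Pr(E)\prod_{E'\sim E}(1-x_{E'})^{-1}$.*

In the setting of Theorem 2, put

$$L=\ln(1/\delta)>1,\qquad R=\delta^{-1/2},\qquad G=\Gamma/\delta.$$

Then $|G_{ia}|\le1$ and $G^2\preceq G/\delta$, so $\sum_aG_{ia}^2\le1/\delta$. Define $N_{ia}=\delta G_{ia}^2$, and let $J=N^2$ be the matrix square of $N$. Both $N$ and $J$ are symmetric and entrywise nonnegative, with row sums at most one. For $g\in\mathbb Z^n$, define

$$\Phi(g)=\sum_i\min\{1,(Gg)_i^4\},\qquad\mu(g)=\|g\|_1+\delta\Phi(g).$$

The first lemma is a multiscale form of the perceptron argument [Novikoff, 1962]. Compare [Dai and Kosov, 2026, Section 3.1].

**Lemma 1.** *Let $t=(\langle w,z_i\rangle)_i$. There are vectors $g_j\in\mathbb Z^n$, $j\in\mathbb Z$, such that*

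$$\|2^{-j}t-Gg_j\|_\infty\le1,\qquad\sum_j4^j\mu(g_j)\le C\delta\|w\|^2.$$

*Proof.* Set $g_j=0$ whenever $2^j\ge\|t\|_\infty$, and proceed downward in $j$. Start from $g=2g_{j+1}$, and consider the residual $v=w-2^j\delta^{-1}\sum_ag_az_a$. It satisfies $\langle v,z_i\rangle=t_i-2^j(Gg)_i$. While $|\langle v,z_i\rangle|>2^j$ for some $i$, add the sign of $\langle v,z_i\rangle$ to the $i$-th entry of $g$. Let $g_j$ be the final vector.

Each update lowers $\|v\|^2$ by at least $4^j/\delta$. The numbers $n_j$ of updates therefore satisfy $\sum_j4^jn_j\le\delta\|w\|^2$. Since $\|g_j\|_1\le\sum_{l\ge j}2^{l-j}n_l$, we get $\sum_j4^j\|g_j\|_1\le2\delta\|w\|^2$.

It remains to bound $\Phi$. The difference $x_j=g_j-2g_{j+1}$ has $\|x_j\|_1\le n_j$ and $\|Gx_j\|_\infty\le3$. Hence

$$\|Gx_j\|_4^4\le9\|Gx_j\|_2^2\le9\delta^{-1}\langle x_j,Gx_j\rangle\le27n_j/\delta.$$

Moreover, $2^{-j}t-Gg_j=\sum_{l\ge1}2^{-l}Gx_{j-l}$. Hölder's inequality gives

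$$\sum_j4^j\|2^{-j}t-Gg_j\|_4^4\le\frac C\delta\sum_j4^j\sum_{l\ge1}8^{-l}n_{j-l}\le C\|w\|^2.$$

Finally, $\sum_j4^j\min\{1,(2^{-j}t_i)^4\}\le Ct_i^2$ and $\|t\|_2\le\|w\|$. Together these give $\sum_j4^j\Phi(g_j)\le C\|w\|^2$. ∎

Call a nonempty set $P\subseteq[n]$ **$\tau$-connected** if every split of $P$ into two nonempty sets has crossing $J$-weight at least $\tau$. Singletons qualify. Part (b) below is the decomposition of Benczúr and Karger [1996].

**Lemma 2.**

**(a)** *Given $a\in[n]$ and $s\ge1$, a polynomial-time random procedure outputs each $\tau$-connected set of size $s$ containing $a$ with probability at least $(\tau/8)^{s-1}$. In particular, there are at most $(8/\tau)^{s-1}$ such sets.*

**(b)** *Every $O\subseteq[n]$ has a partition into $\tau$-connected sets with total crossing weight at most $\tau|O|$.*

*Proof.* (a) For a weighted graph $H$, let $\pi(H)$ be the sum, over its spanning trees, of the products of their edge weights. We claim that if $H$ has $s$ vertices and all its cuts have weight at least $\tau$, then $\pi(H)\ge(\tau/2)^{s-1}$.

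This is clear for $s=1$. For $s\ge2$, the total weight of the non-loop edges is at least $s\tau/2$, and contracting an edge preserves the cut condition. Counting trees with one distinguished edge and using induction,

$$(s-1)\pi(H)=\sum_e\operatorname{weight}(e)\,\pi(H/e)\ge\frac{s\tau}2\Big(\frac\tau2\Big)^{s-2}.$$

This proves the claim.

Now choose uniformly one of the at most $4^{s-1}$ rooted plane trees with $s$ vertices. Label its root by $a$. Independently give each child of a vertex labeled $u$ the label $v$ with probability $J_{uv}$, and abort with the remaining probability. Distinct spanning trees of $P$ correspond to disjoint outcomes. So the set of labels equals $P$ with probability at least $4^{-(s-1)}\pi(P)$.

(b) Repeatedly split a block along a cut of weight less than $\tau$. There are at most $|O|$ splits. ∎

A **dictionary** is a countable indexed family of *words*. Each word $\omega$ has a nonempty support $U(\omega)\subseteq[n]$ and a length $\ell(\omega)\ge0$. The **load** of a dictionary is

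$$\max_i\sum_{\omega:\,i\in U(\omega)}e^{-\ell(\omega)}.$$

A **cluster** is a finite nonempty set of words whose supports have a connected intersection graph. Its support is the union of their supports. For $0<\tau<1$, its **$\tau$-length** is

$$\sum_{\omega\text{ in the cluster}}\big(\ell(\omega)+\ln(1/\tau)+\tau|U(\omega)|\big).$$

The next lemma is an induction familiar from cluster expansions [Kotecký and Preiss, 1986].

**Lemma 3.** *If a dictionary has load at most one, then its clusters, with their $\tau$-lengths, have load at most $\tau$.*

*Proof.* We induct on the maximum number of words allowed in a cluster. From a cluster whose support contains $i$, remove a word $\omega$ with $i\in U(\omega)$. What remains splits into smaller clusters with disjoint supports, each meeting $U(\omega)$. Assign each of them to a point of $U(\omega)$ in its support; these points are distinct. By induction, the sum at $i$ is at most

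$$\sum_{\omega:\,i\in U(\omega)}\tau e^{-\ell(\omega)-\tau|U(\omega)|}(1+\tau)^{|U(\omega)|}\le\tau.\qquad∎$$

### A.2 Proof of Theorem 1 and Corollary 1

This subsection uses Theorem 2, which is proved in A.3.

**Accuracy.** Consider a current set $I$ of size $n=2^km$, with $k\ge1$. Define $Q_I$ and $V_I$ by averaging over $I$ instead of $[M]$. Assume inductively that $Q/2\le Q_I\le2Q$.

Equip the pairs $(w,b)$ with the squared Hilbert norm $nQ_I(w,b)$, and let $z_i$ represent the functional $(w,b)\mapsto\langle w,\phi_i\rangle-b$. These vectors satisfy the frame condition of Theorem 2, and $\|z_i\|^2\le2D/n\le1/4$. Changing the variable $b$ to $\langle w,\bar\phi_I\rangle-b$, where $\bar\phi_I$ is the mean feature of $I$, shows that their Gram matrix is (2).

Apply (5) to $((w_0,b),(w_1,0),\dots,(w_B,0))$. The average of $f(\gamma_i(W)-b)$ on either half differs from its average on $I$ by at most $\varepsilon_kV_I(W,b)$, where

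$$\varepsilon_k=C\sqrt{A_0D/m}\;2^{-k/4}\big(\ln(m/D)+k\big).$$

If $C_\eta$ is large enough in terms of $A_0$, then $\sum_k\varepsilon_k\le\varepsilon/2$. Since $V_I\le2V$, the error accumulated along any path from the root is at most $\varepsilon V$. Taking $f(t)=t^2$ and $W=(w,0,\dots,0)$ shows that both halves satisfy the induction hypothesis. This proves (3). There are fewer than $M$ halvings, and each fails with conditional probability at most $M^{-2}$.

**Running time.** If $n\ge16m\ln^2M$, then $A\ge4\ln M\ge\ln(2n/\rho)$. These sets take $O(M\ln M)$ time in total. Each remaining set takes expected time $(m\ln M)^CM^{C/A_0}$. Choosing $A_0$ to be a sufficiently large multiple of $1/\eta$ proves Theorem 1. ∎

**Proof of Corollary 1.** Apply (3) with $b=1$ and $f=f_{\theta,\upsilon}$. Since $\upsilon t^2\le2\upsilon\theta^2+2f_{\theta,\upsilon}(t)$ and $\lambda'\le\Lambda$,

$$|p_k(w)-p(w)|\le\frac{\varepsilon\lambda'}2Q(w,1)\le\varepsilon'(p(w)+p_0).$$

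Consequently,

$$(1-\varepsilon')\bar p\le(1-\varepsilon')(p(w_k)+p_0)\le p_k(w_k)+p_0\le(1+\varepsilon')\bar p.$$

This gives $|\min p_k-\min p|\le\varepsilon'\bar p$ and $p(w_k)-\min p\le4\varepsilon'\bar p$. Strong duality and the 1-strong convexity of $p$ give the first two conclusions. For the third, convexity of the first term of $d$ gives $d(\frac1K[\alpha_1;\dots;\alpha_K])\le\frac1K\sum_kd_k(\alpha_k)$, because the remaining terms agree exactly. ∎

### A.3 Proof of Theorem 2

#### Step 1: A dictionary of local score vectors

For $k\ge0$, put $\tau_k=\delta^2\,512^{-k}$. A **piece of level $k$** consists of a $\tau_k$-connected set $P$ and signs $\xi\in\{\pm1\}^P$, extended by zero. Write $m_P(i)=\sum_{a\in P}N_{ia}$. The piece carries the vector with entries

$$2^k(G\xi)_i\,\mathbf 1\{m_P(i)>\tau_k\},$$

and has length

$$|P|\big(\ln(64/\tau_k)+\min\{2^k,R\}\big).$$

Its support is the support of this vector, which has at most $|P|/\tau_k$ elements. Zero vectors are always discarded.

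By Lemma 2(a), the number of level-$k$ pieces with $|P|=s$ whose support contains $i$ is at most

$$2^s\tau_k^{-1}\sum_{P:\,|P|=s}m_P(i)\le2^s\tau_k^{-1}(8/\tau_k)^{s-1}\le(16/\tau_k)^s,$$

where the sum runs over $\tau_k$-connected sets. So the dictionary $\mathcal P_k$ of these pieces has load at most $1/3$.

Define dictionaries $\mathcal W_k$ by the following rule, allowing only finite derivations. Take a cluster of the disjoint union $\mathcal P_k\sqcup\mathcal W_{k+1}$. Add its vectors, and set to zero every entry of absolute value at most $4^{-k}$. The resulting vector is a word of $\mathcal W_k$. It is indexed by the cluster, and its length is the $\tau_k$-length of the cluster.

Restrict first to derivations whose levels are below a fixed bound. Lemma 3 and downward induction show that $\mathcal W_k$ has load at most $\tau_k$. Letting the bound grow gives the same estimate for all of $\mathcal W_k$. Induction on the derivation also gives

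$$\ell(\omega)\ge L,\qquad\min\{R,\|\omega\|_\infty\}\le\ell(\omega). \tag{7}$$

**Lemma 4.** *For every $g\in\mathbb Z^n$ there are finitely many words of $\mathcal W_0$, with disjoint supports, whose sum $Y$ satisfies*

$$\sum_\omega\ell(\omega)\le CL\mu(g),\qquad\delta|\operatorname{supp}Y|\le C\mu(g),\qquad\#\{i:|Gg-Y|_i>2\}\le C\mu(g).$$

*Proof.* We use a random version of bit-by-bit rounding [Lovász et al., 1986]. Put $g^{(0)}=g$. Given $g^{(k)}\in2^k\mathbb Z^n$, let $O_k$ be the set where $g^{(k)}/2^k$ is odd. Draw independent uniform signs $\xi^{(k)}$ on $O_k$, and set

$$g^{(k+1)}=g^{(k)}-2^k\xi^{(k)}.$$

No coordinate crosses zero, so $\mathbb E\|g^{(k)}\|_1=\|g\|_1$. Therefore $\mathbb E|O_k|\le2^{-k}\|g\|_1$, and almost surely $g^{(k)}=0$ for all large $k$.

*Localizing one level.* Before drawing $\xi^{(k)}$, partition $O_k$ by Lemma 2(b) with $\tau=\tau_k$. The signed blocks are pieces. Let $S^{(k)}$ be the sum of their vectors, and put $h^{(k)}=2^kG\xi^{(k)}-S^{(k)}$.

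Conditionally on the past, $h^{(k)}_i$ is a Rademacher sum of variance $4^kv_i/\delta$, where $v_i=\sum_{P:\,m_P(i)\le\tau_k}m_P(i)$ and $P$ runs over the blocks. Separating equal and distinct blocks,

$$\sum_iv_i^2\le\tau_k|O_k|+\sum_{P\ne P'}\mathbf 1_P^\top J\mathbf 1_{P'}\le3\tau_k|O_k|.$$

The fourth moment of a Rademacher sum is at most three times its squared variance. Hence

$$\mathbb E\|h^{(k)}\|_4^4\le9\cdot16^k\delta^{-2}\tau_k\,\mathbb E|O_k|\le9\cdot64^{-k}\|g\|_1.$$

By Minkowski's inequality, the entrywise sum $h=\sum_k|h^{(k)}|$ satisfies $\mathbb E\|h\|_4^4\le C\|g\|_1$.

*Assembling the levels.* Work downward from the highest nonempty level. At level $k$, group its pieces and the words built at level $k+1$ into connected components, and apply the rule defining $\mathcal W_k$ to each component. This gives words with disjoint supports. Their sum $Y^{(k)}$ is $Y^{(k+1)}+S^{(k)}$ with the entries of absolute value at most $4^{-k}$ set to zero.

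Since $Gg^{(k)}=\sum_{l\ge k}(S^{(l)}+h^{(l)})$, we have, entrywise,

$$|Y^{(k+1)}+S^{(k)}-Gg^{(k)}|\le h+4^{-k}/3. \tag{8}$$

In particular, $Y=Y^{(0)}$ satisfies $|Y-Gg|\le h+4/3$. The third bound of the lemma therefore holds in expectation.

*Supports.* If $Y^{(k)}_i\ne0$, then by (8) one of $|Gg|_i$, $|G(g-g^{(k)})|_i$ and $h_i$ exceeds $4^{-k}/5$. Orthogonality of martingale differences gives

$$\mathbb E\|G(g-g^{(k)})\|_2^2\le\delta^{-1}\sum_{l<k}4^l\,\mathbb E|O_l|\le2^k\|g\|_1/\delta.$$

It follows that

$$\mathbb E|\operatorname{supp}Y^{(k)}|\le C\,256^k\big(\Phi(g)+\|g\|_1/\delta\big)=C\,256^k\mu(g)/\delta. \tag{9}$$

For $k=0$, this is the second bound in expectation.

*Lengths.* The pieces and words combined at level $k$ derive from disjoint nonempty sets of pieces of level at least $k$. So there are at most $\sum_{l\ge k}|O_l|$ of them. Their support charges total at most $|O_k|+\tau_k|\operatorname{supp}Y^{(k+1)}|$. By (9), the expected total length of the final words is at most

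$$C\sum_{k\ge0}\Big[2^{-k}\big(L+k+\min\{2^k,R\}\big)\|g\|_1+\tau_k256^k\mu(g)/\delta\Big]\le CL\mu(g).$$

By Markov's inequality, some outcome satisfies all three bounds. ∎

#### Step 2: The tests

A **marked word** consists of:

- a word $\omega\in\mathcal W_0$;
- a bit $c\in\{0,1\}$;
- a set $X$, which is $\emptyset$, $U(\omega)$, or $\{i\in U(\omega):y_i=l\}$ for some class $l$;
- an integer multiplicity $\nu\ge1$.

Its support is $U(\omega)$, and its length is $\nu\big(\ell(\omega)+\ln(4|U(\omega)|+8)\big)$. There are at most $|U(\omega)|+2$ possible sets $X$, whatever the number of classes. Summing over $c$, $X$ and $\nu$ shows that the marked words have load at most one.

A **test** $T$ is a cluster of marked words, and $\ell(T)$ is its $\delta$-length. By Lemma 3 and the definition of length,

$$\sum_{T:\,i\in U(T)}e^{-\ell(T)}\le\delta,\qquad\delta|U(T)|\le\ell(T),\qquad\ell(T)>1. \tag{10}$$

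For $i\in U(T)$ and $c\in\{0,1\}$, define an approximate margin $\tilde\gamma_i^c$ from the marked words of $T$ with bit $c$, counted with multiplicity. Add the $i$-th entries of the words with $i\in X$. Then subtract the maximum $i$-th entry of the words with $i\in U(\omega)\setminus X$, including zero in this maximum if there are fewer than $B-1$ such words.

Let $q(x)=\operatorname{sign}(x)\lfloor(|x|-9)_+\rfloor$. This quantizer has the property

$$|x-x'|\le9\ \Longrightarrow\ q(x)\text{ lies between }0\text{ and }x',\text{ and }|x'-q(x)|\le19. \tag{11}$$

Call $(u,u')\in\mathbb Z^2$ **admissible** if $|u|\le R$ and $|u-2u'|\le38$. The **bins** of $T$ are the sets

$$\{i\in U(T):q(\tilde\gamma_i^0)=u,\ q(\tilde\gamma_i^1)=u'\}$$

for admissible $(u,u')$. By (7), $\min\{R,\|\tilde\gamma^0\|_\infty\}\le\ell(T)$. So there are at most $39(2\ell(T)+1)\le117\ell(T)$ nonempty bins.

#### Step 3: Passing all tests implies (5)

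Suppose that no test fails. Fix $W$ and $f\in\mathcal F$, and write $\gamma_i=\gamma_i(W)$ and $\|W\|^2=\sum_{l=0}^B\|w_l\|^2$. Each margin is a signed sum of three distinct scores, so $\|\gamma\|_2^2\le3\|W\|^2$.

Apply Lemma 1 to each $w_l$ to obtain vectors $g_{l,j}$, and then Lemma 4 to obtain vectors $Y_{l,j}$. Put $\mu_j=\sum_l\big(\mu(g_{l,j})+\mu(g_{l,j+1})\big)$. Then

$$\sum_j4^j\mu_j\le C\delta\|W\|^2. \tag{12}$$

Let $\tilde\gamma_j$ be the margin vector computed by (1) from the scores $Y_{0,j},\dots,Y_{B,j}$. Call $i$ *bad at scale $j$* if $|\tilde\gamma_{j,i}-2^{-j}\gamma_i|>9$. This requires an error greater than $3$ in some rescaled score. So at most $C\mu_j$ indices are bad at scale $j$ or $j+1$.

*The tests at scale $j$.* For $c\in\{0,1\}$, mark each word of $Y_{l,j+c}$ with the bit $c$. Use $X=U(\omega)$ if $l=0$, and $X=\{i\in U(\omega):y_i=l\}$ otherwise. Collect repetitions into multiplicities.

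The connected components are tests with disjoint supports. On each support, $\tilde\gamma^c=\tilde\gamma_{j+c}$. Outside these supports, $\tilde\gamma_j$ and $\tilde\gamma_{j+1}$ vanish. Since $\ln|U|\le L+\delta|U|$, Lemma 4 and (7) show that these tests have total length at most $CL\mu_j$.

Put $u_{j,i}=q(\tilde\gamma_{j,i})$ and

$$\Delta_{j,i}=\big[f(2^ju_{j,i})-f(2^{j+1}u_{j+1,i})\big]\,\mathbf 1\{(u_{j,i},u_{j+1,i})\text{ is admissible}\}.$$

The vector $\Delta_j$ is constant on every bin of these tests and vanishes outside the bins. Since no test fails, Cauchy–Schwarz gives

$$|\langle\sigma,\Delta_j\rangle|\le C\sqrt{AL\mu_j}\,\|\Delta_j\|_2. \tag{13}$$

*Correcting the bad indices.* Let $u^*_{j,i}=q(2^{-j}\gamma_i)$ if $i$ is bad at scale $j$, and $u^*_{j,i}=u_{j,i}$ otherwise. Define $\Delta_j^*$ from $u^*$ in the same way. By admissibility, all entries of $\Delta_j$ and $\Delta_j^*$ are at most $CR4^j$ in absolute value. The two vectors differ in at most $C\mu_j$ entries. From (12) and $R=\delta^{-1/2}$,

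$$\sum_j\|\Delta_j-\Delta_j^*\|_1\le C\sqrt\delta\,\|W\|^2,\qquad\sum_j4^{-j}\|\Delta_j-\Delta_j^*\|_2^2\le C\|W\|^2. \tag{14}$$

*Summing over scales.* By (11), the differences $f(2^ju^*_{j,i})-f(2^{j+1}u^*_{j+1,i})$ telescope to $f(\gamma_i)$. They vanish when $2^j>|\gamma_i|$, and their absolute values are at most $76\cdot2^j|\gamma_i|$. Also, $|u^*_{j,i}-2u^*_{j+1,i}|\le38$ always holds.

An inadmissible corrected pair therefore has $2^j<|\gamma_i|/R$, and the corresponding differences total at most $C\gamma_i^2/R$. An admissible corrected pair has $|\gamma_i|\le(R+19)2^j$. So for each $i$, at most $CL$ scales have $\Delta^*_{j,i}\ne0$. Together with (14), this gives

$$\Big\|f(\gamma)-\sum_j\Delta_j\Big\|_1\le C\sqrt\delta\,\|W\|^2,\qquad\sum_j4^{-j}\|\Delta_j\|_2^2\le CL\|W\|^2.$$

Summing (13) and applying Cauchy–Schwarz and (12),

$$|\langle\sigma,f(\gamma)\rangle|\le C\sqrt\delta\,\|W\|^2+C\Big(AL\sum_j4^j\mu_j\Big)^{1/2}\Big(\sum_j4^{-j}\|\Delta_j\|_2^2\Big)^{1/2}\le C\sqrt{A\delta}\,L\,\|W\|^2.$$

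This is (5).

#### Step 4: All tests pass with high probability

Independent paired signs satisfy $\mathbb Ee^{\langle\sigma,v\rangle}\le e^{\|v\|^2}$ for every $v\in\mathbb R^n$. Let $S$ be the vector of normalized bin sums of a test $T$, so that $\chi^2(T)=\|S\|^2$. For an independent standard Gaussian vector $\mathbf g$ of the same dimension,

$$\mathbb Ee^{\chi^2(T)/8}=\mathbb Ee^{\langle\mathbf g,S\rangle/2}\le\mathbb Ee^{\|\mathbf g\|^2/4}\le2^{117\ell(T)/2}\le e^{41\ell(T)}.$$

By (6), the test $T$ fails with probability at most $e^{-4A\ell(T)}$.

Set $x_T=e^{-2A\ell(T)}$, which is at most $\frac12e^{-\ell(T)}$. The pairs meeting $U(T)$ cover at most $2|U(T)|$ indices. By (10),

$$\sum_{T'\sim T}x_{T'}\le\delta|U(T)|\le\ell(T),\qquad\prod_{T'\sim T}(1-x_{T'})\ge e^{-2\ell(T)}.$$

The Fact therefore applies to any finite list of tests, with at most $n$ resamplings in expectation. At termination every listed test passes, and an unlisted test fails with probability at most $e^{-2A\ell(T)}$. The probability that some test longer than $\ell_*$ fails is at most

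$$e^{-A\ell_*}\sum_Te^{-\ell(T)}\le\frac\rho{2n}\cdot n\delta\le\frac\rho2.$$

#### Step 5: Listing the short tests

If $\ell_*\le1$, there is nothing to list, by (10). Otherwise put $n_*=ne^{\ell_*}=n(2n/\rho)^{1/A}$. Every dictionary above, including each dictionary of clusters, has load at most one. It therefore has at most $n_*$ members of length at most $\ell_*$. No constituent of a test is longer than the test. In particular, only levels, piece sizes and multiplicities at most $\ell_*$ occur.

A piece of length at most $\ell_*$ satisfies $(8/\tau_k)^{|P|-1}\le e^{\ell_*}$. With a uniformly random root, the procedure of Lemma 2(a) finds its set $P$ with probability at least $1/n_*$. Run this procedure $\lceil Cn_*\ln(n_*/\rho)\rceil$ times for each level and size. Keep the sets that meet the length bound and pass a minimum-cut check, and enumerate their at most $e^{\ell_*}$ sign patterns. With probability at least $1-\rho/2$, this finds all the required pieces.

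Every cluster with at least two words remains a cluster, of smaller length, after a suitable word is deleted. So all short clusters can be listed by adding one word at a time. This constructs the short members of each $\mathcal W_k$, in decreasing order of $k$, and then the short tests. The total time is polynomial in $n_*$ and $\ln(2/\rho)$.

Steps 3–5 prove Theorem 2. ∎

### A.4 Proof of Theorem 3

**(a)** Take $w=\sum_{i\in\mathcal D_1}\phi_i$, $f(t)=t^2$, and $b=-s$ with $s\ge0$. The margins equal $1$ on $\mathcal D_1$ and $0$ elsewhere. The left side of (3) is $(1-m/M)(1+2s)\ge\frac12+s$.

If $m<\Lambda$, then $s=0$ gives $V\le3/2$, which contradicts $\varepsilon<1/3$. Otherwise take $s=\sqrt{m/\Lambda}\ge1$. Then $V\le(1+s)^2+s^2\le5s^2$, so $\varepsilon\ge1/(5s)$.

**(b)** Let $u\in\{\pm1\}^\Lambda$ be the sign vector of a uniformly random instance, and let $S$ be its stratum. There are at most $m$ strata, and the coordinates of $u$ are independent. So some coordinate $u_l$ has mutual information at most $\ln m/\Lambda\le1/32$ with $S$. Pinsker's inequality gives $\mathbb E(\mathbb E[u_l\mid S])^2\le1/16$. Therefore the strata in which at least a quarter of the instances have $u_l=1$ contain at least three quarters of the data.

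Fill the parts one at a time. During the first $K/8$ parts, each draw from such a stratum has $u_l=1$ with conditional probability at least $1/8$. Each of these parts thus has average $u_l$ at least $1/2$ with conditional probability at least $8^{-m}$. With the stated probability, this happens for some part. For $w=\sqrt\Lambda\,e_l$, $b=-1$ and $f(t)=t^2$, that part has error at least $1$, while $V=3$.

**(c)** Assume $C_1>0$, and let $n$ be a large multiple of four. Use one feature $e_0+e_a+e_{a'}$ for each pair $\{a,a'\}\subseteq[n]$, where the vectors $e_a$ are orthonormal. Take $\theta=1/2$, $\upsilon=1$ and $\lambda'=\Lambda=m/(13C_1)$. For large $n$, we have $D=1+12\Lambda\le m/C_1$.

By Ramsey's theorem, every partition into two parts has a set $X\subseteq[n]$ of size $s=\lfloor\frac12\log_2n\rfloor$ whose pairs all lie in one part. Let $w=e_0+\frac12\sum_{a\in X}e_a$. The pairs inside $X$ have margin $2$ and loss $1/4$. All other pairs have loss zero. On the other part $p_k(w)=\frac12+\frac s8$, whereas $p(w)\ge\binom s2/(208C_1)$. The ratio tends to infinity with $n$. ∎
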